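# A SHORT PROOF OF THE MUTUAL INFORMATION BOUND FOR SUPPORT RECOVERY AT FIXED SPARSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aksoylar, Atia and Saligrama gave a mutual information bound on the number of samples that suffices to identify the $K$ covariates, out of $N$, on which an outcome depends. We give one short proof for both i.i.d. and exchangeable covariates, when $K$ and the model are fixed and $N\to\infty$. In the exchangeable case, as in the original, the bound concerns errors on typical matrices. The proof quantizes the data and thresholds an empirical mutual information. It never computes the likelihood of the outcomes, so a latent parameter with any prior needs no extra argument. The original statement averages the information over this parameter, and in that form it is false. We prove it as stated when the parameter is known, and with the worst-case information in general. For i.i.d. covariates, a converse shows that our bound implies the averaged statement for every family of fixed models for which it is true. The two Gaussian compressive sensing results of the original paper, which have unit coefficients, are proved directly.

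***Index Terms***— Support recovery, sample complexity, empirical mutual information, compressive sensing

## 1. INTRODUCTION

In sparse regression, group testing and quantized sensing, many variables are recorded although few of them affect the result. A common description of these problems has covariates $X=(X_1,\dots,X_N)$, an outcome $Y$ and an unknown set $S$ of $K$ indices with

$$P(Y|X)=P(Y|X_S). \tag{1}$$

The question is how many samples $T$ are needed to find $S$. If $S$ is viewed as a message and the columns of the data matrix as codewords, this becomes a channel decoding problem [2].

Aksoylar, Atia and Saligrama [1] stated a sufficient condition on $T$ for models with a latent parameter $\beta_S$. Their Theorem 3.1 treats i.i.d. covariates and their Theorem 3.2 treats exchangeable ones. Their later treatment of the i.i.d. case [3] uses the equicontinuity of an error exponent, under regularity conditions on the model and the prior. It also replaces the average over $\beta_S$ in [1] by a worst case. Conditionally i.i.d. covariates are analyzed through error exponents in [4].

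The simplest earlier proof we know is that of Scarlett and Cevher [5], for i.i.d. covariates. They threshold an information density averaged over $\beta_S$, and then pass to a second density conditioned on $\beta_S$. This leaves a likelihood ratio between the conditional and averaged models, whose tail needs a separate estimate [5, Theorem 1 and Remark 1]. Their argument is already short when $\beta_S$ is known. The additional work comes from the latent parameter.

In this paper we remove that work by using a test that involves neither the observation model nor its prior. For fixed $K$ and a fixed model, the proof consists of a counting lemma, a union bound and the law of large numbers, followed by a comparison with the maximum likelihood (ML) decoder. There is no error exponent, no averaged density and no condition on the prior. Dependence between covariates adds one factor to the union bound.

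The ingredients are classical. Decoding by empirical mutual information goes back to Goppa and to Csiszár and Körner [6], and Lemma 3.1 below is their standard type-counting estimate. Such decoders were used for screening designs by Malyutov and Sadaka [7, 8], and for coalitions in fingerprinting over finite alphabets by Moulin [9]. We take from [5] the idea of testing every split of a candidate set. Bounds in terms of the probability of an unfavorable $\beta_S$ appear in [5] and, for the linear model, in [10, Theorem 5]. Our contribution is the proof of both theorems of [1] that results from combining these ideas with quantization and the ML comparison.

Section 2 fixes the model. Section 3 states and proves the bounds, and then explains why the statement in [1] must be corrected. Section 4 treats compressive sensing (CS), and Section 5 concludes.

## 2. PROBLEM SETUP

We follow the notation of [1]. The $T\times N$ covariate matrix is $X^T$, its $t$-th row is $X^{(t)}$, and its columns in a set $A$ form $X_A^T$. The outcome vector is $Y^T$. Logarithms are to base 2, except for $\ln$. The alphabets are standard Borel spaces, for example finite sets or $\mathbb R^d$.

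The support $S$ is uniform over the $K$-subsets of $\{1,\dots,N\}$. The rows of $X^T$ are i.i.d., and the entries of a row are exchangeable. The parameter $\beta_S$ is drawn once, from an arbitrary prior, and $S$, $X^T$ and $\beta_S$ are independent. Given these, the outcomes are independent with laws $P(Y|X_S^{(t)},\beta_S)$. Columns are listed in increasing order, and we identify a subset of $S$ with its positions in that list.

The ML decoder returns a $K$-set of largest likelihood, averaged over $\beta_S$, and $E$ is the event that this set is not $S$. Since $S$ is uniform, no decoder has a smaller error probability.

As in [1], $K$ is fixed while $N\to\infty$. In Section 3 we also take the prior, the observation model and the law of any $2K$ covariates to be independent of $N$. Section 3.4 shows that some such restriction is necessary. A limit $P(E)\to0$ for each $K$ implies the iterated limit $\lim_K\lim_N P(E)=0$ stated in [1].

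Throughout, $A$ denotes a nonempty set. For $A\subseteq S$ put

$$J_A(b)=I(X_A;X_{S\setminus A},Y\mid\beta_S=b),\qquad \underline J_A=\operatorname*{ess\,inf}_b J_A(b).$$

The quantity used in [1] is the average $\mathbb E J_A(\beta_S)$. It equals $\underline J_A$ when $\beta_S$ is known, and more generally when $J_A(b)$ does not depend on $b$. Finally, $M_i=\binom{N-K}{i}\binom Ki$ is the number of $K$-sets with exactly $i$ elements outside $S$.

## 3. CONDITIONS FOR RECOVERY

### 3.1. Sufficiency – IID covariates

**Theorem 3.1.** *Let the covariates be i.i.d., with $K$ and the model fixed. If $r>0$ and $T\ge(\log N)/r$ for all large $N$, then*

$$\limsup_{N\to\infty}P(E)\le P\big(J_A(\beta_S)\le |A|r\ \text{ for some }A\subseteq S\big). \tag{2}$$

*In particular, suppose the $\underline J_A$ are positive and not all infinite. Then $P(E)\to0$ whenever, for some constant $\epsilon>0$,*

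$$T>(1+\epsilon)\max_{A\subseteq S}\frac{\log M_{|A|}}{\underline J_A}. \tag{3}$$

The bound says that each group of $i$ true columns should carry more than $i\log N$ bits about the other true columns and the outcomes. A group picked by chance from the remaining columns cannot appear to carry much more than that.

### 3.2. Sufficiency – Dependent covariates

Let $I_{i,j}$ be the mutual information between disjoint sets of $i$ and $j$ covariates, and assume $I_{K,K}<\infty$. For disjoint sets $B,D$ let

$$\hat I_{D,B}=\frac1T\sum_{t=1}^T\log\frac{P(X_D^{(t)},X_B^{(t)})}{P(X_D^{(t)})P(X_B^{(t)})},$$

where the ratio is a Radon–Nikodym derivative. The typicality event $G_\delta$ of [1] requires

$$|\hat I_{C\setminus S,\,S}-I_{i,K}|\le\delta,\qquad |\hat I_{S\cap C,\,S\setminus C}-I_{i,K-i}|\le\delta$$

for every $K$-set $C$ with $|C\setminus S|=i\ge1$. We use only the upper bound in the first inequality.

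**Theorem 3.2.** *Let the covariates be exchangeable with $I_{K,K}<\infty$, let $K$ and the model be fixed, and let $\delta\ge0$. If $r>0$ and $T\ge(\log N)/r$ for all large $N$, then*

$$\limsup_{N\to\infty}P(E\cap G_\delta)\le P\big(J_A(\beta_S)\le |A|r+I_{|A|,K}+\delta\ \text{ for some }A\subseteq S\big). \tag{4}$$

*In particular, suppose the numbers $\Delta_A=\underline J_A-I_{|A|,K}-\delta$ are positive and not all infinite. Then $P(E\cap G_\delta)\to0$ whenever, for some constant $\epsilon>0$,*

$$T>(1+\epsilon)\max_{A\subseteq S}\frac{\log M_{|A|}}{\Delta_A}. \tag{5}$$

The penalty here is $\delta$, where [1] has $3\delta$. For i.i.d. covariates $I_{i,K}=0$ and $G_0$ has probability one, so Theorem 3.1 is the case $\delta=0$.

### 3.3. Proof of both theorems

For sequences $z\in\mathcal Z^T$ and $v\in\mathcal V^T$ over finite alphabets, let $\hat p$ be the empirical distribution of the pairs $(z_t,v_t)$. Let $\hat J(z;v)$ be the mutual information of $\hat p$.

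**Lemma 3.1.** *If $Z^T$ has i.i.d. entries and is independent of $V^T$, then*

$$P\big(\hat J(Z^T;V^T)>\tau\big)\le(T+1)^{|\mathcal Z||\mathcal V|}\,2^{-T\tau}.$$

*Proof.* Fix $V^T=v$, and let $p$ be the law of an entry of $Z^T$. The empirical marginal maximizes the probability of $z$, so

$$\prod_t p(z_t)\le\prod_t\hat p(z_t)=2^{-T\hat J(z;v)}\prod_t\hat p(z_t|v_t).$$

Summed over all $z$ with a given $\hat p$, the last product gives at most 1. There are at most $(T+1)^{|\mathcal Z||\mathcal V|}$ choices of $\hat p$. ∎

Choose finite partitions of the covariate and outcome alphabets, indexed by $m$, that refine as $m$ grows and generate the Borel sets. Let $J_A^m(b)$ be the value of $J_A(b)$ when each covariate and the outcome is replaced by its cell. Mutual information, finite or not, is the increasing limit of its values on such partitions [11, Ch. 2], [12, Ch. 5]. Thus $J_A^m(b)\uparrow J_A(b)$. For finite alphabets no quantization is needed.

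**The test.** Fix $m$ and put $\tau_i=ir+I_{i,K}+\delta+1/m$. A $K$-set $C$ *passes* if, on the quantized data,

$$\hat J(X_A^T;\,X_{C\setminus A}^T,Y^T)>\tau_{|A|}\quad\text{for every }A\subseteq C. \tag{6}$$

Let $c$ be the number of cells for $K$ covariates and one outcome. It does not depend on $N$.

**Step 1: false sets fail.** Condition on $S$. Take $C\ne S$, and write $D=C\setminus S$ and $i=|D|$. Let $Q$ be the product of the laws of $X_D^T$ and $(X_S^T,Y^T)$. Since $Y^T$ is generated from $X_S^T$ and $\beta_S$ alone, the true joint law has density $2^{T\hat I_{D,S}}$ with respect to $Q$. On $G_\delta$ this density is at most $2^{T(I_{i,K}+\delta)}$.

If $C$ passes, then (6) holds with $A=D$. Lemma 3.1, applied under $Q$, therefore gives

$$P(G_\delta,\ C\text{ passes})\le 2^{T(I_{i,K}+\delta)}(T+1)^c\,2^{-T\tau_i}\le N^{-i}(T+1)^c\,2^{-T/m},$$

where we used $2^{Tr}\ge N$. Since $M_i\le\binom Ki N^i$ and $T\to\infty$,

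$$P(G_\delta,\ \text{some }C\ne S\text{ passes})\le2^K(T+1)^c\,2^{-T/m}\to0. \tag{7}$$

**Step 2: the true set passes.** Given $\beta_S=b$, the samples $(X_S^{(t)},Y^{(t)})$ are i.i.d. with a fixed law. By the law of large numbers and the continuity of mutual information on finite alphabets, the left side of (6) for $C=S$ tends to $J_A^m(b)$ in probability. Averaging over $b$ with Fatou's lemma,

$$\limsup_{N\to\infty} P(S\text{ fails})\le P\big(J_A^m(\beta_S)\le\tau_{|A|}\text{ for some }A\subseteq S\big). \tag{8}$$

**Step 3: the ML decoder does as well.** Overrule the ML decoder whenever exactly one set passes, and output that set instead. This repairs every error in which $S$ alone passes, and it creates an error only if $S$ fails. The change cannot improve an optimal decoder, so

$$P(E,\ S\text{ alone passes})\le P(E^c,\ S\text{ fails}).$$

Either $S$ fails, or $S$ alone passes, or some other set passes. Hence

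$$P(E\cap G_\delta)\le P(S\text{ fails})+P(G_\delta,\ \text{some }C\neq S\text{ passes}).$$

Apply (7) and (8), and then let $m\to\infty$. The events on the right of (8) decrease to the event in (4), which proves (4).

For the last assertion take $r=(1+\epsilon/2)^{-1}\min_A\Delta_A/|A|$. Since $\log M_i\sim i\log N$, condition (5) gives $T\ge(\log N)/r$ for large $N$. Also $|A|r<\Delta_A$ for every $A$, so the right side of (4) is zero. ∎

### 3.4. Necessity of the correction

This subsection is not part of the proof above. It compares our statements with those printed in [1]. Let the covariates be i.i.d., and define

$$R(b)=\min_{A}\frac{J_A(b)}{|A|},\qquad \bar R=\min_A\frac{\mathbb E J_A(\beta_S)}{|A|}.$$

The right side of (2) is $P(R(\beta_S)\le r)$. The usual strong converse argument (compare [5, Theorem 2]) nearly matches it.

**Proposition 3.1.** *For i.i.d. covariates, with $K$ and the model fixed, suppose $(\log N)/T\to r\in(0,\infty)$. Then $\liminf_N P(E)\ge P(R(\beta_S)<r)$.*

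*Proof.* Condition on $\beta_S=b$ with $R(b)<r$. Choose a set $A$ of $i$ positions and a number $\lambda$ with $J_A(b)<\lambda<ir$. Let $Q$ be the experiment in which each outcome is drawn from $P(Y|X_{S\setminus A},\beta_S=b)$ instead.

Under $Q$ the data depend on $S$ only through $S\setminus A$. Any decoder is then correct with probability at most $\binom N{K-i}/\binom NK=O(N^{-i})$. Under $P$, the variable $\log(dP/dQ)$ is a sum of $T$ i.i.d. terms with mean $J_A(b)$, so it exceeds $T\lambda$ with probability $o(1)$. Therefore

$$P(E^c|\beta_S=b)\le o(1)+2^{T\lambda}\,O(N^{-i})\to0.$$

Averaging over $b$ finishes the proof. ∎

**The averaged statement is false.** Let $Y=b\sum_{n\in S}X_n+W$, where the $X_n$ and $W$ are independent standard normals. Let the common coefficient $b$ be $\sqrt{1/K}$ or $\sqrt{15/K}$ with equal probability. Then $J_A(b)=\frac12\log(1+|A|b^2)$, and by concavity both minima above occur at $A=S$. So $R(b)$ is $1/(2K)$ or $2/K$, and $\bar R=5/(4K)$.

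The choice $T=\lceil K\log N\rceil$ satisfies the condition of [1, Theorem 3.1] with $\epsilon=1/5$ for large $N$. Yet (2) and Proposition 3.1 give $P(E)\to1/2$ for every $K$. With $\delta$ small, the same example contradicts [1, Theorem 3.2].

**No true i.i.d. case is lost.** Consider one fixed model for each $K$, with $0<\bar R<\infty$. The condition in [1] reads $T>(1+\epsilon)(1+o(1))(\log N)/\bar R$. Suppose it implies vanishing error in the iterated limit for every $\epsilon>0$. Proposition 3.1 then forces $P(R(\beta_S)\le\theta\bar R)\to0$ as $K\to\infty$, for every $\theta<1$. Conversely, given this property, (2) with $r=\bar R/(1+\epsilon/2)$ yields $\lim_K\limsup_NP(E)=0$. So the averaged statement follows from Theorem 3.1 whenever it is true.

**The model cannot vary freely with $N$.** Let the covariates be uniform on $N^2$ symbols. Let $Y$ be the multiset $\{X_n\}_{n\in S}$ with probability $1/2$, and an erasure otherwise. Then $J_A\ge|A|\log N-\log K!$, so $T=2$ satisfies (3) with $\epsilon=1/2$ for large $N$. But both outcomes are erased with probability $1/4$. The same example with covariates uniform on $[0,1]$ shows why we exclude the case in which all $\underline J_A$ are infinite.

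## 4. APPLICATIONS TO CS MODELS

In the CS results of [1], $\beta$ is the indicator vector of $S$. The rows of $X^T$ are centered Gaussian vectors with correlation $\rho<1$ between entries. Each entry has variance $1/(T\rho_K)$, where $\rho_K=1+(K-1)\rho$. These models vary with $N$ and $T$, so we prove the results directly. The pairwise estimates are standard (compare [4, 13, 14]) and hold for all $K<N$.

Put $\kappa=(1-\rho)/\rho_K$. If $C$ is a $K$-set with $|C\setminus S|=i$, the row sums $U=\sum_{n\in S}X_n$ and $U'=\sum_{n\in C}X_n$ satisfy

$$\operatorname{Var}U=\operatorname{Var}U'=K/T,\qquad \operatorname{Var}(U-U')=2i\kappa/T. \tag{9}$$

Let $p_i$ be the probability that $C$ is at least as likely as $S$. Since $M_i\le N^{2i}$, the bounds $p_i\le N^{-3i}$ imply $P(E)\le1/(N-1)$.

### 4.1. Compressive sensing with measurement noise

**Theorem 4.1.** *In this setting let $Y^T=X^T\beta+W^T$, with independent $\mathcal N(0,1/\mathrm{SNR})$ noise. If $T\ge12K\ln N$ and $\kappa\,\mathrm{SNR}\ge24\ln N$, then $P(E)\le1/(N-1)$.*

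*Proof.* Given $X^T$, the Gaussian tail bound shows that $C$ is at least as likely as $S$ with probability at most $\exp\big(-\mathrm{SNR}\sum_t(U^{(t)}-U'^{(t)})^2/8\big)$. Taking expectations with (9), and using $\ln(1+x)\ge\frac12\min\{1,x\}$,

$$p_i\le\Big(1+\frac{i\kappa\,\mathrm{SNR}}{2T}\Big)^{-T/2}\le\exp\Big(-\min\Big\{\frac T4,\frac{i\kappa\,\mathrm{SNR}}8\Big\}\Big)\le N^{-3i}.\qquad∎$$

### 4.2. 1-bit quantized compressive sensing

**Theorem 4.2.** *In this setting let $Y^T$ record the signs of $X^T\beta$. If $\kappa T\ge3\pi K\ln N$, then $P(E)\le1/(N-1)$.*

*Proof.* By (9), the correlation of $U$ and $U'$ is $\cos\phi=1-i\kappa/K$ for some $\phi\in[0,\pi]$. By rotational symmetry of the Gaussian law, their signs differ with probability $\phi/\pi$. Also $\phi\ge1-\cos\phi=i\kappa/K$. The set $C$ competes with $S$ only if all $T$ signs agree, so $p_i\le e^{-Ti\kappa/(\pi K)}\le N^{-3i}$. ∎

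If $\rho\le\min\{1/2,a/K\}$ for a constant $a>0$, then $\kappa\ge1/(2+2a)$. These two results therefore contain Theorems 4.1 and 4.2 of [1], which assume $\rho=O(K^{-2})$ and $\rho=O(K^{-3/2})$, with $\Omega(\cdot)$ there read as a sufficiently large constant multiple.

## 5. CONCLUSIONS

For fixed $K$ and a fixed model, both sufficiency bounds of [1], corrected to use the worst case over the latent parameter, follow from one test on quantized data. The bound for false sets holds whatever the law of the outcomes. The true set is analyzed for one value of the parameter at a time. Neither step needs the averaged likelihood, and this is what shortens the proof. The general bounds proved here do not address the regime in which $K$ grows with $N$, for which we refer to [3, 5].

## 6. REFERENCES

[1] C. Aksoylar, G. Atia, and V. Saligrama, "Compressive sensing bounds through a unifying framework for sparse models," in *Proc. IEEE ICASSP*, 2013.

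[2] G. Atia and V. Saligrama, "Boolean compressed sensing and noisy group testing," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

[3] C. Aksoylar, G. Atia, and V. Saligrama, "Sparse signal processing with linear and nonlinear observations: A unified Shannon-theoretic approach," *IEEE Trans. Inf. Theory*, vol. 63, 2017. arXiv:1304.0682.

[4] C. Aksoylar and V. Saligrama, "Sparse recovery with linear and nonlinear observations: Dependent and noisy data," arXiv:1403.3109, 2014.

[5] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, vol. 63, 2017. arXiv:1501.07440.

[6] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, Academic Press, 1981.

[7] M. Malyutov and H. Sadaka, "Jaynes principle in testing active variables of linear model," *Random Operators and Stochastic Equations*, vol. 6, 1998.

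[8] M. Malyutov, "Search for sparse active inputs: A review," in *Information Theory, Combinatorics, and Search Theory*, Springer, 2013.

[9] P. Moulin, "Universal fingerprinting: Capacity and random-coding exponents," arXiv:0801.3837, 2008.

[10] Y. Jin, Y.-H. Kim, and B. D. Rao, "Support recovery of sparse signals," arXiv:1003.0888, 2010.

[11] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*, Holden-Day, 1964.

[12] R. M. Gray, *Entropy and Information Theory*, Springer, 1990.

[13] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," arXiv:math/0702301, 2007.

[14] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," arXiv:1104.3160, 2011.
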